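# The Regret–Allocation Variability Frontier of Contextual Bandits Is Dimension-Free

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Lu (2026) showed that in multi-armed bandits, worst-case regret $\mathcal R_T$ and the worst-case standard deviation $\mathcal S_T$ of an arm's pull count trade off along the curve $\mathcal R_T\cdot\mathcal S_T=\tilde\Theta(T^{3/2})$. They asked what happens with contexts, where observations share information. We answer this for an arbitrary class of reward functions, with i.i.d. contexts from a known distribution and $T^{o(1)}$ arms. For every regret budget $R$, down to $T^{o(1)}$ times the metric-entropy rate of the class, we construct an algorithm with regret at most $R$ and allocation variability at most $T^{3/2+o(1)}/R$. The variability bound does not involve the dimension, size or geometry of the class, and it holds for every bounded additive statistic of the allocation. It is optimal up to the $T^{o(1)}$ factor once the class can express a tie among the arms and small shifts of one arm. In particular, a model with $d$ parameters admits regret $T^{o(1)}\sqrt{dT}$ together with variability $T/\sqrt d$. The proof builds a Lipschitz function of a non-adaptive data set and shows that a low-regret algorithm can nearly compute it without seeing the data that are costly to collect.

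## 1 Introduction

In a contextual bandit, a decision maker sees a user's features, chooses one of $K$ arms, and observes the reward of that arm only. A model of the rewards lets it generalize across users. When the arms are sellers or creators, the number of pulls of an arm is that agent's demand, and its variation between runs is a cost that regret does not measure.

Chen and Lu (2026) quantify this cost by the *allocation variability*, the largest standard deviation of a pull count. Without contexts, they prove that the best possible product of worst-case regret and worst-case variability is $\tilde\Theta(T^{3/2})$. They leave contextual bandits open and suggest that information sharing may soften the trade-off. But a rich model also has many more estimated quantities that can fluctuate, and the standard remedy pays for all of them.

**Example 1.** Take two arms and a reward model with $d=\sqrt T$ parameters. Known algorithms have regret $\tilde O(\sqrt{dT})=\tilde O(T^{3/4})$. Restarting one independently on $M$ blocks gives variability at most $T/\sqrt M$ and regret $\tilde O(\sqrt{MdT})$, so the product of the bounds is $\sqrt d\,T^{3/2}$. A variability bound of $T^{3/4}$ requires $M=\sqrt T$, and the regret bound is then trivial.

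This leads to the following question.

*How does the frontier between regret and allocation variability depend on the reward model?*

Our answer is that the model determines where the frontier starts, but not the curve itself. In Example 1, regret $T^{3/4+o(1)}$ and variability $T^{3/4}$ are attainable together.

### 1.1 Contributions

**A frontier that does not depend on the model.** Let $R_T^\star$ be the regret rate given by the metric entropy of the class. Theorem 1 attains regret $R$ and variability $T^{3/2+o(1)}/R$ for all $R\ge T^{o(1)}R^\star_T$. It assumes no linearity, convexity, margin, eigenvalue or eluder-dimension condition. The lower bound of Chen and Lu carries over to classes that contain a tie (Proposition 1), so the theorem is sharp for these classes.

**Stability at near-minimax regret.** The benefit that Chen and Lu anticipated appears at the end of the frontier. With $d$ parameters, regret within $T^{o(1)}$ of $\sqrt{dT}$ is compatible with variability $T/\sqrt d$. The same bound covers an arm's traffic within any user segment, the traffic of any group of arms, and the total reward.

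**A technique for adaptive exploration.** Low regret forces each round of exploration to depend on earlier estimates. The exploration pattern in turn changes how much a rich model overfits, and this can amplify fluctuations from one round to the next. We let the estimator choose which observations it uses, through a chain of increasingly lenient gates. Each additional gate halves our bound on the use of unobserved data, up to a small additive term. After logarithmically many gates, the estimator is almost unaffected by which data were collected.

### 1.2 Literature review

**Regret and allocation variability.** Wang, Ye and Zhong (2026) sharpen the result of Chen and Lu. They give a finite-time lower bound and a $K$-armed algorithm with $\mathcal R_T\mathcal S_T=O(T^{3/2}\log K)$. They express pull counts as a function of a fixed reward table and apply the Efron–Stein inequality. We also apply a variance inequality to a fixed table. Their representation, however, rests on a separate monotone index for each arm, which a general regression class does not provide. Information bounds on allocation variance go back to Hu, Rosenberger and Zhang (2006).

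**Contextual bandits.** Near-optimal regret for general classes is due to Dudík et al. (2011), Agarwal et al. (2012), Foster and Rakhlin (2020), and Simchi-Levi and Xu (2022), among others. These results do not bound allocation variability.

**Other notions of stability.** Praharaj and Khamaru (2025) show that a regularized EXP4 has an asymptotically deterministic Gram matrix in linear contextual bandits, under an eigenvalue condition. Barnhard, Opocher and Singh (2026) use bagging to reduce the variance of welfare in offline policy learning. Replicable bandits (Esfandiari et al. 2023) ask two runs that share a random seed to take identical actions. None of these works determines the frontier studied here.

**Tools.** We use Gibbs posteriors and PAC-Bayesian changes of measure with localized priors (Catoni 2007), and the Poincaré inequality for Poisson processes (Last and Penrose 2017). The nested means of Section 4 have the form of the Parisi recursion (Panchenko 2013).

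### 1.3 Organization of the paper

Section 2 gives the model, Section 3 the main theorem, and Section 4 the algorithm. Section 5 discusses implications. Section 6 derives the theorem from three lemmas, and Section 7 concludes. The appendix proves the lemmas and the lower bound.

## 2 Preliminary

The pairs $(x_t,r_t)\in\mathcal X\times[0,1]^K$ are i.i.d. with law $\nu$. The context distribution $\mu$ and the horizon $T$ are known. In round $t$ the algorithm sees $x_t$, plays $A_t\in[K]$, and observes $r_t(A_t)$.

The mean reward $f(x,a)=\mathbb E[r_t(a)\mid x_t=x]$ belongs to a known class $\mathcal F$ of $[0,1]$-valued functions. The class may depend on $T$. Write $\Delta(x,a)=\max_bf(x,b)-f(x,a)$, and let $N_{a,T}$ count the pulls of arm $a$.

**Definition 1 (Regret and variability).** Set
$$R_T=\mathbb E\sum_{t\le T}\Delta(x_t,A_t),\qquad S_T=\max_a\operatorname{sd}(N_{a,T}),\qquad \bar S_T=\sup_\varphi\operatorname{sd}\Big(\sum_{t\le T}\varphi\big(x_t,A_t,r_t(A_t)\big)\Big),$$
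where $\varphi$ ranges over measurable $[0,1]$-valued functions. Their suprema over all instances with $f\in\mathcal F$ are $\mathcal R_T$, $\mathcal S_T$ and $\bar{\mathcal S}_T$. Clearly $\mathcal S_T\le\bar{\mathcal S}_T$.

Let $\mathcal Y=\mathcal X\times[K]$, and let $\lambda$ be the product of $\mu$ and counting measure. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\lambda)$, and $\|\cdot\|_1$ for the $L^1(\lambda)$ norm.

**Definition 2 (Entropy rate).** Let $\mathcal N(\zeta)$ be the smallest size of a $\zeta$-cover of $\mathcal F$ in $\|\cdot\|$. Define
$$R_T^\star=\inf_{\zeta\ge0}\Big\{\sqrt{T\log(e\,\mathcal N(\zeta))}+T\zeta\Big\}.$$

For fixed $K$ and up to logarithms, this is the minimax regret for worst-case finite classes (Agarwal et al. 2012) and for Hölder classes (Rigollet and Zeevi 2010).

### 2.1 Additional notation

For a law $\rho$ on a finite set, $\mathsf E_\rho$ is its expectation and $H(\rho)$ its entropy. The symbol $\mathbb E$ is reserved for the randomness of the run. We write $[x]_0^1=\min\{1,\max\{0,x\}\}$.

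## 3 A Universality Theorem

**Theorem 1.** *There is an absolute constant $C$ such that the following holds. Let $T\ge3$ and $2\le K\le T$, and put*
$$\Lambda=\exp\Big(C\sqrt{\log T\cdot\log(K\log T)}\Big).$$
*For every $\mu$, every $\mathcal F$ and every $R\in[\Lambda R_T^\star,\,T]$, there is an algorithm with*
$$\mathcal R_T\le R\qquad\text{and}\qquad\bar{\mathcal S}_T\le\Lambda\,\frac{T^{3/2}}{R}.$$

Here $\Lambda=T^{o(1)}$ whenever $K=T^{o(1)}$. The class enters only through the smallest admissible budget.

The converse is the lower bound of Chen and Lu (2026), in the finite-time form of Wang, Ye and Zhong (2026). Appendix E gives a short proof for our model. Say that $\mathcal F$ *contains a tie* if it contains $f_\vartheta(x,a)=\frac12+\vartheta\,\mathbf 1\{a=1\}$ for all $|\vartheta|\le\frac14$. Models with arm-specific intercepts are the standard example.

**Proposition 1.** *If $\mathcal F$ contains a tie and $\mathcal R_T\le R\le T/16$, then $\mathcal S_T\ge T^{3/2}/(37R)$.*

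**Corollary 1.** *Let $\mathcal F$ contain a tie, and let $\mathcal S_T^\star(R)$ be the infimum of $\mathcal S_T$ over algorithms with $\mathcal R_T\le R$. For $\Lambda R_T^\star\le R\le T/16$,*
$$\tfrac1{37}\,T^{3/2}\le R\cdot\mathcal S_T^\star(R)\le\Lambda\,T^{3/2}.$$

### 3.1 The near-minimax end of the frontier

For fixed $K$, Theorem 1 gives the following pairs, whenever the listed regret is at most $T$.

| $\log\mathcal N(\zeta)$ | Examples | Regret | Variability |
|---|---|---|---|
| $O(d\log(T/\zeta))$ | linear, generalized linear, sparse and neural models | $T^{o(1)}\sqrt{dT}$ | $T/\sqrt d$ |
| $O(\zeta^{-p})$ | Hölder classes, kernel balls with polynomial eigenvalue decay | $T^{\frac{1+p}{2+p}+o(1)}$ | $T^{\frac12+\frac1{2+p}}$ |

## 4 Achievability: Gated Exponential Weights

The algorithm computes approximate policies $w_1,\dots,w_J$ of increasing accuracy. Each one is used to collect data for the later ones.

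**Parameters.** Set
$$k=\lceil\log_2T\rceil,\quad\eta=\frac1{14K(k+2)},\quad m=\lceil8\eta^{-2}\log4T\rceil,\quad J=\Big\lceil\sqrt{\tfrac{\log T}{\log(K\log T)}}\Big\rceil,\quad Q=T^{1/J}(8km)^J.$$
Choose $C$ so that $\Lambda\ge Q^{15}$. For $0\le l\le J$, set
$$\epsilon=\frac R{Q^3T},\quad\epsilon_l=\epsilon^{l/J},\quad\delta=Q^{-6},\quad\kappa=Q^{-15},\quad\beta=Q^{-17}\epsilon T,\quad n_l=\frac\beta{\kappa\epsilon_l}=\frac{\epsilon T}{Q^2\epsilon_l}.$$
Since $R\ge Q^{15}R_T^\star$, we have $\epsilon\ge T^{-1/2}$, and there is a finite set $\mathcal G$ such that
$$\mathcal G\text{ is an }\epsilon\text{-cover of }\mathcal F,\qquad\log|\mathcal G|\le\beta\epsilon.\tag{1}$$
The number $Q$ bounds each of $10^4$, $4^J$, $k$, $2K$, $2\eta^{-2}$ and $\epsilon_{l-1}/\epsilon_l$.

**Tapes.** Let $\mathcal W$ be the set of functions $w:\mathcal Y\to[0,1]$ with $\sum_aw(x,a)\ge1$ for all $x$. For $w\in\mathcal W$, the rule $\mathsf p(w)$ proposes a uniform arm $A$ and plays it with probability $\min\{1,w(x,A)/\eta\}$. Otherwise it plays an arm drawn proportionally to $w(x,\cdot)$. We also write $\mathsf p(w)(x,a)$ for the resulting probability of playing $a$. Put $w_0\equiv1/K$.

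A *tape of level $l$* is obtained by using $\mathsf p(w_l)$ for an independent Poisson$(Kn_l)$ number of rounds. Each round contributes a point $(y,r,s)$. Here $y=(x,A)$ is the context with the proposed arm, $r$ is the reward of the proposed arm, and $s$ is an independent uniform mark in $[0,1]$.

A tape is thus a Poisson process, independent of the past, whose locations have intensity $n_l\lambda$. The reward $r$ is observed whenever $w_l(y)\ge\eta$.

**Trees and gates.** A node $v$ of *stage* $j$ has one gate $\gamma=(v,l,i)$ for each *level* $l\in[j-1]$ and each *index* $i\in[k+1]$. A gate of level $l$ and index at most $k$ has $m$ children, which are nodes of stage $l$. This recursively defines a tree with $(1+km)^{j-1}$ nodes, whose root we call $o$.

A *configuration* $\alpha=(g_v)_v\in\Omega$ assigns an element of $\mathcal G$ to each node. Let $q_g^j(x,\cdot)$ be the Euclidean projection of $g(x,\cdot)/\epsilon_j$ onto the probability simplex. A stage-$j$ node has policy $q_v=q^j_{g_v}$.

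The *reading* $\bar q_\gamma$ of a gate is the average of its children's policies if $i\le k$, and it is $w_l$ if $i=k+1$. Its *opening* is the function
$$\theta_\gamma=\big[(\bar q_\gamma-t_i)/\eta\big]_0^1,\qquad t_i=7\eta(k+2-i).$$
Later gates are more lenient, and $t_1+\eta\le1/(2K)$.

Order the gates of $v$ lexicographically by $(l,i)$. Each gate of level $l$ owns a tape of level $l-1$, and a stage-$j$ node owns one last tape of level $j-1$. Write $l(e)$ for the level of tape $e$. Its *share* is
$$\pi_e=(1-\theta_\gamma)\prod_{\gamma'<\gamma}\theta_{\gamma'}\ \text{ if }\gamma\text{ owns }e,\qquad\pi_e=\prod_\gamma\theta_\gamma\ \text{ if }e\text{ is the last tape}.$$
Its *usage* is $u_e=q_v\pi_e$. The usages of a node sum to $q_v$. The gates therefore decide which data evaluate a policy, without biasing the evaluation.

**Nested means.** For $i\in[k]$, delete the edges to the children of all gates of index greater than $i$, and let $\mathcal C_i(v)$ be the component of $v$. Let $\mathcal A_i$ be the $\sigma$-field generated by the coordinates of $\alpha$ outside $\mathcal C_i(v)$. These fields decrease in $i$, and $\mathcal A_k$ is trivial.

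For a law $\rho$ on $\Omega$, a function $\phi$ on $\Omega$ and $c\in(0,\frac12]$, put $c_i=c\,2^{-i/k}$ and
$$\phi_0=\phi,\qquad\phi_i=\frac1{c_i}\log\mathsf E_\rho\big[e^{c_i\phi_{i-1}}\mid\mathcal A_i\big],\qquad\mathsf M_v^c[\phi]=\phi_k.\tag{2}$$
This is $\mathsf E_\rho\phi$ plus a small bonus for variance. The bonus makes the objective below strongly concave. The nesting keeps part of that concavity after we condition on the later gates.

**The objective.** Let $\mathcal J$ consist of the intervals $[n\eta,(n+1)\eta)$, $n\in\mathbb Z$, that meet $[0,1]$. For $I\in\mathcal J$ put $h_I(x)=[\operatorname{dist}(x,I)/\eta-1]_0^1$. For a stage-$j$ node $v$, a tape $e$ of $v$, and a gate $\gamma=(v,l,i)$ with $i\le k$, define
$$\begin{aligned}
\mathrm{Pol}_v&=\beta\epsilon_j\int\Big\{\mathsf M_v^{\eta/4}[q_v(y)]-\tfrac12\mathsf E_\rho\,q_v(y)^2\Big\}\,\lambda(dy),\\
\mathrm{Dat}_e&=3c\sum_{(y,r,s)\in e}s^2\,\mathsf M_v^{c}[r\,u_e(y)],\qquad c=\kappa\epsilon_{l(e)},\\
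\mathrm{Pen}_\gamma&=\delta\beta\epsilon_l\int\sum_{I\in\mathcal J}h_I(w_l(y))^2\;\mathsf M_v^{1/2}\big[-\mathbf 1\{\bar q_\gamma(y)\in I\}\big]\,\lambda(dy).
\end{aligned}$$
The first term regularizes the policy, the second estimates its reward, and the third penalizes readings far from $w_l$. Summing over the tree, let
$$\Phi(\rho)=H(\rho)+\sum_v\mathrm{Pol}_v+\sum_e\mathrm{Dat}_e+\sum_\gamma\mathrm{Pen}_\gamma.\tag{3}$$
By Lemma 4 below, $\Phi$ is continuous and strictly concave. Let $\rho^*$ be its maximizer. The *output* of the tree is $W(y)=\mathsf M_o^{\eta/4}[q_o(y)]$, evaluated at $\rho^*$. Lemma 4 also gives $W\le1$ and
$$\mathsf E_{\rho^*}q_o\le W\le(1+\eta/4)\,\mathsf E_{\rho^*}q_o,\tag{4}$$
so $W\in\mathcal W$.

> **Algorithm 1 (Gated exponential weights).**
> 1. For $j=1,\dots,J$: collect fresh tapes for $m$ separate trees of stage $j$, and let $w_j$ be the average of their outputs.
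> 2. Use $\mathsf p(w_J)$ from then on.
> 3. Stop at round $T$, whichever step is in progress.

The algorithm needs only observed rewards. All rewards on a tape of level $0$ are observed. The share of a tape of level $l\ge1$ contains the opening of gate $(v,l,k+1)$, so its usage vanishes unless $w_l(y)>7\eta$.

The whole run has at most $J^2(2km)^J\le Q$ tapes, and hence at most $Q$ nodes and $Q$ gates. In the analysis, all the $w_j$ are defined by letting the run continue past $T$.

## 5 Implications

**Platform operations.** Chen and Lu model a platform with risk-averse agents by the loss $\sup_\nu(R_T+S_T^{\varrho})$.

**Corollary 2.** *Let $\mathcal F$ contain a tie, let $0<\varrho\le2$, and put $b=3\varrho/(2+2\varrho)$. The optimal loss lies between $T^b/16$ and $2\Lambda\max\{R_T^\star,T^b\}$.*

*Proof.* For the upper bound, apply Theorem 1 with $R=\Lambda\max\{R_T^\star,T^b\}$. If this exceeds $T$, always play one arm. For the lower bound, either $\mathcal R_T>T^b/16$, or Proposition 1 gives $\mathcal S_T^\varrho\ge(16/37)^2T^b$. ∎

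For $\varrho=1$ and fixed $K$, the optimal loss is $T^{3/4+o(1)}$ for every such model with at most $\sqrt T$ parameters. Personalization up to this scale does not change the exponent of the two-armed problem.

**Statistical inference.** Stability-based inference requires the empirical design to concentrate. For features $\psi(x,a)$ with entries in $[0,1]$, each entry of $T^{-1}\sum_t\psi(x_t,A_t)\psi(x_t,A_t)^\top$ has standard deviation at most $\Lambda\sqrt T/R$ under Algorithm 1. This holds uniformly over instances, and the algorithm need not know $\psi$.

## 6 Proof of Theorem 1

The first lemma controls regret.

**Lemma 1 (Accuracy).** *For $0\le j\le J$, we have $\mathbb E\langle\Delta,w_j\rangle\le12Q\epsilon_j$.*

To control variability, set the opening of every gate of index $k+1$ to one. Denote the resulting usages, objective and output by $\tilde u_e$, $\tilde\Phi$ and $\tilde W$. This *uncensored* output may use rewards that the algorithm never observes. For $w=(w_1,\dots,w_j)$, write $\|w\|_*^2=\beta\sum_l\epsilon_l\|w_l\|^2$.

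**Lemma 2 (Smoothness).** *Fix the locations and rewards on the tapes of a stage-$j$ tree. View $\tilde W$ as a function of the vector $s$ of marks and of $w\in\mathcal W^{j-1}$. Then*
$$\beta\epsilon_j\|\tilde W(s,w)-\tilde W(s',w')\|^2\le Q^2|s-s'|^2+\|w-w'\|_*^2,$$
*where $|\cdot|$ is the Euclidean norm.*

**Lemma 3 (Unobserved data hardly matter).** *For a stage-$j$ tree, $\beta\epsilon_j\,\mathbb E\|W-\tilde W\|^2\le Q^2$.*

Lemma 3 is the main step. A uniform convergence argument would leave a factor $\log|\mathcal G|$ on the right.

*Proof of Theorem 1.*

**Regret.** We have $\mathsf p(w)\le(1+\frac1{K\eta})w\le Qw$. By Lemma 1, a round of $\mathsf p(w_l)$ costs at most $12Q^2\epsilon_l$ in expectation. Each tape therefore costs at most $12Q^2\epsilon_lKn_l=12K\epsilon T$. Adding the final phase gives
$$R_T\le12KQ\epsilon T+12Q^2\epsilon T\le Q^3\epsilon T=R.$$

**Concentration of the policies.** Let $\Sigma_j$ be the supremum of $\operatorname{sd}F(w_1,\dots,w_j)$ over functions $F$ that are 1-Lipschitz for $\|\cdot\|_*$, with $\Sigma_0=0$. Fix such an $F$. Let $\tilde F$ be its value when $w_j$ is replaced by the average of the $m$ uncensored outputs. Lemma 3 gives $\mathbb E(F-\tilde F)^2\le Q^2$.

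Condition on $w_1,\dots,w_{j-1}$. The stage-$j$ tapes form a Poisson process $\Xi$. The Poisson Poincaré inequality and the Mecke formula (Last and Penrose 2017, Theorems 18.7 and 4.1) give
$$\operatorname{Var}\tilde F(\Xi)\le\mathbb E\sum_{p\in\Xi}\big(\tilde F(\Xi)-\tilde F(\Xi\setminus p)\big)^2.$$
Removing a point has the same effect as setting its mark to zero. For Lipschitz $h$ we have $\int_0^1(h(s)-h(0))^2ds\le\int_0^1h'(s)^2ds$. The conditional variance is thus at most $\mathbb E|\nabla_s\tilde F|^2$, which is at most $Q^2$ by Lemma 2.

The law of $\Xi$ does not depend on the earlier policies. By Lemma 2 again, the conditional mean of $\tilde F$ is $\sqrt2$-Lipschitz in them. Hence $\Sigma_j\le\sqrt2\,\Sigma_{j-1}+2Q$, and $\Sigma_J\le2^{J+1}Q\le Q^2$.

**Concentration of the allocation.** Fix $\varphi$, and let $\bar\varphi(x,a)=\mathbb E[\varphi(x,a,r_t(a))\mid x_t=x]$. On $\mathcal W$,
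$$\|\mathsf p(w)-\mathsf p(w')\|_1\le\Big(2+\frac2{K\eta}\Big)\|w-w'\|_1\le Q\|w-w'\|.$$
It follows that $\operatorname{sd}\langle\bar\varphi,\mathsf p(w_l)\rangle\le Q^3/\sqrt{\beta\epsilon}$ for every $l$.

Let $\mathsf p_t$ be the rule used in round $t$. The statistic in Definition 1 differs from $\sum_{t\le T}\langle\bar\varphi,\mathsf p_t\rangle$ by a martingale with variance at most $T$.

The latter sum is the integral over $[0,T]$ of a $[0,1]$-valued step function, with one step per tape and a final step. Changing the length of one step by $h$ changes the integral by at most $|h|$. Replacing every tape's length by its mean therefore causes an $L^2$ error of at most $\sum_e\sqrt{Kn_{l(e)}}\le\sqrt{KT}$. What remains is $\sum_lT_l\langle\bar\varphi,\mathsf p(w_l)\rangle$, with deterministic $T_l\ge0$ summing to $T$. Consequently
$$\bar S_T\le\sqrt T+\sqrt{KT}+\frac{Q^3T}{\sqrt{\beta\epsilon}}\le\frac{Q^{12}\sqrt T}\epsilon=\frac{Q^{15}T^{3/2}}R.\qquad∎$$

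## 7 Concluding Remarks

The exponent $3/2$ found by Chen and Lu governs contextual bandits with any reward model that contains a tie, down to the entropy rate. Several questions remain.

- The algorithm integrates against the context distribution. We do not know whether the same bound holds when this distribution must be learned within the $T$ rounds.
- Problem (3) is concave but very large. Our result is information-theoretic, and an oracle-efficient version is open.
- The factor $\Lambda$ is subpolynomial only when $K$ is. A polylogarithmic factor may be possible for all $K$.
- Some classes have minimax regret below $R_T^\star$. Theorem 1 does not describe their frontier in that range.

## Appendix A: Auxiliary Lemmas

In this section a nested mean is the recursion (2), of any length. It runs along decreasing $\sigma$-fields on a finite set, the last of which is trivial, with decreasing positive exponents bounded by $c\le\frac12$.

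**Lemma 4.** *Let $\phi$ and $\phi'$ take values in an interval $I$ of length one.*

*(a) We have $\mathsf M[\phi]\in I$, and $\mathsf E\phi\le\mathsf M[\phi]\le c_1^{-1}\log\mathsf Ee^{c_1\phi}\le\mathsf E\phi+c\,\mathsf E(\phi-x)^2$ for all $x\in I$.*

*(b) $|\mathsf M[\phi]-\mathsf M[\phi']-\mathsf E(\phi-\phi')|\le2c\,\mathsf E|\phi-\phi'|$.*

*(c) If $\underline c$ is the last exponent, then $\exp(\underline c\,\mathsf M[\phi])$ is continuous and concave in $\rho$.*

*(d) Enlarging the intermediate $\sigma$-fields cannot increase $\mathsf M[\phi]$.*

*Proof.* (a) Each step of (2) preserves $I$. The first two inequalities follow from Jensen's inequality, applied at each step. The third uses $e^t\le1+t+t^2$ for $|t|\le1$.

(b) The derivative of $\mathsf M[\phi]$ in a direction $\psi$ is $\mathsf E[\psi\exp\sum_ic_i(\phi_{i-1}-\phi_i)]$. The exponent equals $c_1$ times the difference between $\phi_0$ and a convex combination of the later $\phi_i$. It therefore lies in $[-c,c]$. Integrate along the segment from $\phi'$ to $\phi$ and use $e^c-1\le2c$.

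(c) For an atom $A$ of $\mathcal A_i$, let $Z_i(A)=\mathsf E[\mathbf 1_Ae^{c_i\phi_i}]$. Then $Z_1(A)$ is linear in $\rho$. With $p=c_{i+1}/c_i$,
$$Z_{i+1}(A)=\sum_{A'\subseteq A}\rho(A')^{1-p}Z_i(A')^p,$$
where the sum is over atoms of $\mathcal A_i$. Weighted geometric means are continuous, increasing and concave, so the claim follows by induction.

(d) Let $\mathcal A_i'\subseteq\mathcal A_i$, and let $\hat\phi_i$ be the recursion along the smaller fields. We claim that $\mathsf E[e^{c_i\phi_i}\mid\mathcal A_i']\le e^{c_i\hat\phi_i}$. For $i=1$ this is an equality. If it holds for $i$, Jensen's inequality gives $\mathsf E[e^{c_{i+1}\phi_i}\mid\mathcal A'_i]\le e^{c_{i+1}\hat\phi_i}$. Conditioning on $\mathcal A'_{i+1}$ gives the claim for $i+1$. ∎

Define
$$\chi_c(d)=\frac{e^{cd}-1-cd}c=cd^2\int_0^1(1-t)e^{tcd}\,dt.$$
For $0<|d|\le1$ and $c\le\frac12$, the integral is at least $2/5$, and $\partial_c\log\chi_c(d)\ge\frac1c-1\ge\frac1{2c}$. Hence
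$$\chi_{c/2}(d)\ge\frac{cd^2}5,\qquad\chi_{c_{i+1}}(d)\le2^{-1/(2k)}\chi_{c_i}(d)\le\Big(1-\frac1{4k}\Big)\chi_{c_i}(d).\tag{5}$$

**Lemma 5.** *Let $\Psi(\rho)=H(\rho)+\mathsf E_\rho\psi+\int\mathsf M_\iota(\rho)\,\omega(d\iota)$, where $\omega$ is a finite measure and $\mathsf M_\iota$ is a nested mean as in Lemma 4 with last exponent $\underline c_\iota$. Let $\rho^*$ be the maximizer, and put $d_\iota=\mathsf M_\iota(\rho)-\mathsf M_\iota(\rho^*)$. Then*
$$\operatorname{gap}_\Psi(\rho):=\Psi(\rho^*)-\Psi(\rho)\ge\mathrm{KL}(\rho\|\rho^*)+\int\chi_{\underline c_\iota}(d_\iota)\,\omega(d\iota).$$

*Proof.* Let $\rho_t=(1-t)\rho^*+t\rho$. We have
$$H(\rho_t)\ge(1-t)H(\rho^*)+tH(\rho)+t\,\mathrm{KL}(\rho\|\rho_t).$$
By Lemma 4(c),
$$\mathsf M_\iota(\rho_t)\ge\mathsf M_\iota(\rho^*)+\underline c_\iota^{-1}\log\big(1+t(e^{\underline c_\iota d_\iota}-1)\big).$$
Insert both into $\Psi(\rho_t)\le\Psi(\rho^*)$, divide by $t$, and let $t\downarrow0$. ∎

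**Lemma 6.** *Let $e$ be a tape of level $l$, and let $c=\kappa\epsilon_l$. For fixed functions $d,d'$ on $\mathcal Y$ with $|d|\le1$ and $0\le d'\le2|d|$, put*
$$Y_e(d,d')=3c\sum_{(y,r,s)\in e}s^2\big(r\,d(y)+c\,d'(y)\big)-\beta\langle f,d\rangle.$$
*For $6\kappa\le\tau\le1$,*
$$\log\mathbb E\,e^{Y_e/\tau}\le\kappa\beta\epsilon_l\,\tau^{-2}\big(36\|d\|^2+\|d'\|_1\big).$$

*Proof.* The summand $h=3cs^2(rd+cd')/\tau$ satisfies $|h|\le6c|d|/\tau\le1$. The log-Laplace transform of a Poisson sum is the integral of $e^h-1\le h+h^2$ against the intensity. Now use $\mathbb E\,3s^2=1$ and $n_lc=\beta$. ∎

## Appendix B: Proof of Lemma 1

The case $j=0$ is trivial.

**Curvature.** Put $q_j^*=q_f^j$. The projection has the form $q_j^*=(f-\ell_j)_+/\epsilon_j$, where the threshold $\ell_j(x)$ satisfies $\epsilon_j/K\le\max_af(x,a)-\ell_j(x)\le\epsilon_j$. For a policy $q$, define
$$D_j(q)=\langle f,q_j^*-q\rangle-\tfrac{\epsilon_j}2\big(\|q_j^*\|^2-\|q\|^2\big)=\tfrac{\epsilon_j}2\|q-q_j^*\|^2+\langle(\ell_j-f)_+,q\rangle.$$
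We have $\Delta\le\epsilon_j+(\ell_j-f)_+$, and $q_j^*=0$ where $f<\ell_j$. Hence
$$\langle\Delta,q\rangle\le\epsilon_j+D_j(q),\qquad\int(\Delta+\epsilon_j)(q-q_j^*)^2\,d\lambda\le4D_j(q).\tag{6}$$

Choose $g^\circ\in\mathcal G$ with $\|g^\circ-f\|\le\epsilon$. The policy $q^j_{g^\circ}$ maximizes $\langle g^\circ,q\rangle-\frac{\epsilon_j}2\|q\|^2$, and projections are nonexpansive. Therefore
$$D_j(q^j_{g^\circ})\le\langle f-g^\circ,q_j^*-q^j_{g^\circ}\rangle\le\epsilon^2/\epsilon_j\le\epsilon.$$

Fix a stage-$j$ tree and condition on $w_1,\dots,w_{j-1}$. Let $j(v)$ be the stage of $v$, and put
$$\mathcal D(\alpha)=\sum_vD_{j(v)}(q_v),\qquad\mathcal E=\sum_{1\le l<j}\epsilon_l\|w_l-q_l^*\|^2.$$
A superscript $\circ$ denotes evaluation at the configuration $\alpha^\circ$ with all $g_v=g^\circ$. Thus $\mathcal D^\circ\le Q\epsilon$.

**Usages.** Let $\pi_e^*$ and $u_e^*$ be the share and usage when every policy and every reading is replaced by the corresponding $q_l^*$. Consider a tape $e$ of level $l$ at a node $v$.

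If $e$ is owned by a gate and $\pi_e^*(y)>0$, then $q^*_{l+1}(y)<1/(2K)$, which forces $\Delta(y)>\epsilon_{l+1}/(2K)$. If $e$ is the last tape, then $l=j(v)-1$. In both cases $\epsilon_l\le Q^2(\Delta+\epsilon_{j(v)})$ on the support of $\pi^*_e$. By (6),
$$\epsilon_l\|(q_v-q^*_{j(v)})\pi_e^*\|^2\le4Q^2\mathcal D.$$

The share $\pi_e$ involves only gates of $v$ of level at most $l+1$, and it is $\eta^{-1}$-Lipschitz in each reading. Cauchy–Schwarz gives
$$\epsilon_l\|\pi_e-\pi_e^*\|^2\le Q^4(2\mathcal D+\mathcal E).$$
Sum over the tapes, and apply the result to both $\alpha$ and $\alpha^\circ$. With $d_e=u_e-u_e^\circ$,
$$\sum_e\epsilon_{l(e)}\|d_e\|^2\le20Q^5(\mathcal D+\mathcal D^\circ+\mathcal E).\tag{7}$$

**Comparison with $\alpha^\circ$.** Let $Y(\alpha)=\sum_eY_e(d_e,d_e^2)$. Lemma 6 with $\tau=1$ and (7) give
$$\log\mathbb E\,e^{Y(\alpha)}\le Q^{-2}\beta(\mathcal D+\mathcal D^\circ+\mathcal E).$$
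Hence, by (1),
$$\mathbb E\max_\alpha\big\{Y-Q^{-2}\beta(\mathcal D+\mathcal D^\circ+\mathcal E)\big\}\le\log|\Omega|\le Q\beta\epsilon.\tag{8}$$

Penalties are nonpositive. At the point mass on $\alpha^\circ$, Markov's inequality shows that each one is at least
$$-\delta\beta\epsilon_l\,\lambda\big(|q^l_{g^\circ}-w_l|>\eta\big)\ge-\delta\beta\eta^{-2}(4\epsilon+2\mathcal E).$$
Apply Lemma 4(a) to the policy and data terms, with $x$ equal to the value at $\alpha^\circ$. Use $\int q_v\,d\lambda=1$ and $\sum_eu_e=q_v$ at each node. Since $\Phi(\rho^*)$ is at least the value of $\Phi$ at this point mass,
$$0\le Q\beta\epsilon+\mathsf E_{\rho^*}\big[Y-\beta(\mathcal D-\mathcal D^\circ)+\eta\beta(\mathcal D+\mathcal D^\circ)\big]+Q^{-3}\beta(4\epsilon+2\mathcal E).$$
Let $a_j=\mathbb E\,\mathsf E_{\rho^*}\mathcal D$, now averaging over the whole run. Combining the last display with (8) gives
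$$a_j\le4Q\epsilon+4Q^{-2}\,\mathbb E\mathcal E.$$

For a stage-$l$ tree, Lemma 4(b) with constant $\phi'$ gives $|W-q_l^*|\le2\,\mathsf E_{\rho^*}|q_o-q_l^*|$. Hence $\mathbb E\mathcal E\le8\sum_{l<j}a_l$, and induction yields $a_j\le5Q\epsilon$. Finally, (4) and (6) give $\mathbb E\langle\Delta,w_j\rangle\le2(\epsilon_j+a_j)\le12Q\epsilon_j$. ∎

## Appendix C: Proof of Lemma 2

The objective $\tilde\Phi$ has the form in Lemma 5, and $(s,w)$ enters only through the weights. Let $\omega$ and $\omega'$ be the densities of the two weight measures with respect to a common measure. Let $\rho$ and $\rho'$ be the two maximizers, put $d_\iota=\mathsf M_\iota(\rho)-\mathsf M_\iota(\rho')$, and let $c_\iota$ be the superscript of $\mathsf M_\iota$.

Apply Lemma 5 to each objective at the other's maximizer, add the results, and use (5):
$$\frac15\int c_\iota d_\iota^2(\omega+\omega')\le\int d_\iota(\omega-\omega')\le\Big(2\int c_\iota d_\iota^2(\omega+\omega')\Big)^{1/2}\Big(\int\frac{(\sqrt\omega-\sqrt{\omega'})^2}{c_\iota}\Big)^{1/2}.$$
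Thus $\int c_\iota d_\iota^2(\omega+\omega')\le50\int(\sqrt\omega-\sqrt{\omega'})^2/c_\iota$.

On the left, the policy term of the root contributes $\frac\eta2\beta\epsilon_j\|\tilde W-\tilde W'\|^2$. In the integral on the right, the data terms contribute $3|s-s'|^2$. Each $h_I$ is $\eta^{-1}$-Lipschitz and $|\mathcal J|\le2/\eta$, so the penalties contribute at most
$$4Q\delta\eta^{-3}\|w-w'\|_*^2\le4Q^{-2}\|w-w'\|_*^2.$$
Therefore
$$\beta\epsilon_j\|\tilde W-\tilde W'\|^2\le\frac{100}\eta\big(3|s-s'|^2+4Q^{-2}\|w-w'\|_*^2\big),$$
which implies the lemma. ∎

## Appendix D: Proof of Lemma 3

Fix a stage-$j$ tree, and write $\operatorname{gap}=\operatorname{gap}_\Phi$ and $\tau=Q^{-3}$. For a gate $\gamma$ of level $l$ and index at most $k$, define its *fault set* and *fault* by
$$E_\gamma=\{y:|\bar q_\gamma(y)-w_l(y)|>3\eta\},\qquad b_\gamma=\delta\beta\epsilon_l\,\lambda(E_\gamma).$$
Lemma 4(a) gives
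$$-\delta\beta\epsilon_l\,\mathsf E_\rho\,\lambda(|\bar q_\gamma-w_l|>\eta)\le\mathrm{Pen}_\gamma\le-\tfrac12\mathsf E_\rho b_\gamma.\tag{9}$$
Let $V_i(\rho)$ be the sum of $\mathsf E_\rho b_\gamma$ over all gates of index $i$ in the tree. We will bound $V_i$ by a multiple of the gap plus an error that decays geometrically in $i$.

### Step 1: Cutting the tree

Fix $i\in[k]$. Call the nodes of $\mathcal C_i(o)$, and their tapes, *inner*. Call the gates of inner nodes with index in $(i,k]$ *outer*. The remaining nodes form the subtrees $\mathcal U$ rooted at the children of outer gates.

Write $\alpha=(\alpha_{\rm in},z)$, where $z$ collects the coordinates in these subtrees. Let $b^{\rm out}(z)$ be the total fault of the outer gates. Let $b^{\rm in}$ be the total fault of the index-$i$ gates of inner nodes.

For an inner tape $e$ of level $l$ at node $v$, define the following.

- If $e$ is owned by a gate of index greater than $i$, set $Z_e=\emptyset$. Otherwise set $Z_e=\bigcap_{1\le l'\le l}\{w_{l'}>t_i-3\eta\}$.
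- Let $U_e(z)$ be the union of the fault sets of the outer gates of $v$ of level at most $l$.
- Let $u_e^\flat$ be $\mathbf 1_{Z_e}$ times the usage computed with all openings of index greater than $i$ set to one. It does not depend on $z$.
- Let $u_e^z=u_e^\flat\,\mathbf 1_{\mathcal Y\setminus U_e(z)}$.

These usages have two properties.

**(F1)** *On $Z_e\setminus U_e$ we have $u_e=u_e^\flat=u_e^z$, and $u_e^z$ vanishes elsewhere.*

Indeed, on this set every preceding gate of index greater than $i$ reads more than $t_i-6\eta=t_{i+1}+\eta$, so it is fully open.

**(F2)** *If $y\notin Z_e$ and $u_e(y)>0$, then $y$ is in the fault set of a gate of $v$ with level at most $l+1$ and index in $[i,k]$.*

Suppose first that $e$ is owned by gate $(v,l+1,i')$ with $i'>i$. This gate reads less than $t_i-6\eta$, while gate $(v,l+1,i)$ reads more than $t_i$. One of the two readings is then more than $3\eta$ from $w_{l+1}(y)$, and it cannot be a reading of index $k+1$. In the remaining case, $w_{l'}(y)\le t_i-3\eta$ for some $l'\le l$, while gate $(v,l',i)$ reads more than $t_i$. This proves (F2).

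Summing over the inner tapes and using $\epsilon_l\le Q\epsilon_{l+1}$, we obtain
$$\sum_e\beta\epsilon_{l(e)}\|u_e-u_e^\flat\|_1\le\frac{Q^2}\delta(b^{\rm in}+b^{\rm out}),\qquad\sum_e\beta\epsilon_{l(e)}\|u_e^\flat-u_e^z\|_1\le\frac{Q^2}\delta\,b^{\rm out}.\tag{10}$$
When $i=k$, (F1) and (F2) also hold for $\tilde u_e$. The first bound in (10) then holds for $u_e-\tilde u_e$ as well.

For a family $u'$ of inner usages, define $\Phi[u']$ by replacing $u_e$ with $u_e'$ in the inner data terms and adding $\beta\,\mathsf E_\rho\langle f,q_v-\sum_eu_e'\rangle$ for each inner node. Thus $\Phi[u]=\Phi$, and $\Phi[\tilde u]=\tilde\Phi$ when $i=k$. Put $\Phi^\flat=\Phi[u^\flat]$.

For a law $\sigma$ of $\alpha_{\rm in}$, let $\Psi^\flat(\sigma)$ be $H(\sigma)$ plus all terms of $\Phi^\flat$ at inner nodes, except the penalties of outer gates, evaluated with $z$ held constant. Define $\Psi^z$ in the same way from $u^z$. Both have the form in Lemma 5, with nested means that stop at step $i$. Let $\sigma^\flat$ and $\sigma^z$ be their maximizers.

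### Step 2: Decoupling

Each subtree $\mathcal U$ has its own objective $\Phi_{\mathcal U}$, defined by (3). Let $\mathsf P$ be the product of their maximizers, and set $\rho^\flat=\sigma^\flat\otimes\mathsf P$.

For any $\rho$, let $\rho_z$ be the conditional law of $\alpha_{\rm in}$ given $z$. Let $\rho_{\rm out}$ be the law of $z$, and let $\rho_{\mathcal U}$ be its marginals. Define
$$G(\rho)=\frac1{4k}\mathsf E_\rho\operatorname{gap}_{\Psi^\flat}(\rho_z)+\sum_{\mathcal U}\operatorname{gap}_{\Phi_{\mathcal U}}(\rho_{\mathcal U})+\Big[\sum_{\mathcal U}H(\rho_{\mathcal U})-H(\rho_{\rm out})\Big]+\frac12\mathsf E_\rho b^{\rm out}.$$
All four terms are nonnegative. By Lemma 5, the middle two sum to at least $\mathrm{KL}(\rho_{\rm out}\|\mathsf P)$. Put
$$X_0=\sum_{\gamma=(v,l,i')\text{ outer}}\delta\beta\epsilon_l\,\mathsf E_{\mathsf P}\,\lambda(|\bar q_\gamma-w_l|>\eta).$$
We claim that
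$$\Phi^\flat(\rho^\flat)-\Phi^\flat(\rho)\ge G(\rho)-X_0,\qquad G(\rho^\flat)\le X_0,\qquad\mathbb EX_0\le1.\tag{11}$$

Consider a nested mean that appears in $\Psi^\flat$. Its field $\mathcal A_i$ is generated by $z$, so $\phi_i$ is the stopped nested mean at $\rho_z$. Let $d(z)$ be $\phi_i$ minus the stopped nested mean at $\sigma^\flat$. If $i<k$, apply Lemma 4(a) to the remaining steps, and then $\log x\le x-1$ and (5):
$$\phi_k\le\mathsf E_\rho\phi_i+\mathsf E_\rho\,\chi_{c_{i+1}}(d)\le\mathsf E_\rho\phi_i+\Big(1-\frac1{4k}\Big)\mathsf E_\rho\,\chi_{c_i}(d).$$
The resulting bound is trivial if $i=k$. Integrate it against the weights and apply Lemma 5 to $\Psi^\flat$. The terms of $\Phi^\flat(\rho)$ that appear in $\Psi^\flat$, together with $\mathsf E_\rho H(\rho_z)$, are then at most
$$\max\Psi^\flat-\frac1{4k}\mathsf E_\rho\operatorname{gap}_{\Psi^\flat}(\rho_z).$$

By Lemma 4(d), the terms at the nodes of $\mathcal U$ sum to at most $\Phi_{\mathcal U}(\rho_{\mathcal U})-H(\rho_{\mathcal U})$. Both upper bounds are equalities at the product law $\rho^\flat$. Now use $H(\rho)=H(\rho_{\rm out})+\mathsf E_\rho H(\rho_z)$, and bound the outer penalties by (9). This proves the first claim in (11). The second holds because $G(\rho^\flat)=\frac12\mathsf E_{\mathsf P}b^{\rm out}$.

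For the third claim, fix $y$ and an outer gate of level $l$, and condition on $w_1,\dots,w_{l-1}$. Draw the tapes, and then draw $z\sim\mathsf P$. The reading $\bar q_\gamma(y)$ is an average of $m$ i.i.d. variables in $[0,1]$. So is $w_l(y)$, and by (4) the two means differ by at most $\eta/4$. By Hoeffding's inequality, $|\bar q_\gamma(y)-w_l(y)|>\eta$ has probability at most $4e^{-m\eta^2/8}\le1/T$. Hence $\mathbb EX_0\le Q\delta\beta K/T\le1$.

### Step 3: The noise gained through faults

We use the Donsker–Varadhan inequality $\mathsf E_\rho h\le\mathrm{KL}(\rho\|\Pi)+\log\mathsf E_\Pi e^h$.

For two usage families with differences $d_e$, let $Y_\pm=\sum_eY_e(\pm d_e,2|d_e|)$, summed over the inner tapes. By Lemma 4(b), the corresponding objectives differ at $\rho$ by at most $\max_\pm\mathsf E_\rho Y_\pm$. Write $Y_\pm$ for the pair $(u,u^\flat)$ and $Y'_\pm$ for the pair $(u^\flat,u^z)$.

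Condition on $w_1,\dots,w_{j-1}$. Since $38\kappa\tau^{-2}Q^2/\delta\le1$, Lemma 6 and (10) give, for every fixed configuration,
$$\mathbb E\,e^{Y_\pm/\tau-b^{\rm in}-b^{\rm out}}\le1,\qquad\mathbb E\,e^{Y'_\pm/\tau-b^{\rm out}}\le1.$$

Fix $z$. By (F1), $\sigma^z$ depends only on the points of the inner tapes that lie in the sets $Z_e\setminus U_e(z)$. The variables $Y_\pm$ and $Y'_\pm$ depend only on the other points of these tapes. The law $\mathsf P$ depends only on the tapes of the subtrees. These three collections of points are independent.

Let $\Pi$ be the law that draws $z\sim\mathsf P$ and then $\alpha_{\rm in}\sim\sigma^z$. Define
$$x_z=\log\sum_\pm\mathsf E_{\sigma^z}e^{Y'_\pm/\tau-b^{\rm out}},\qquad X_1=\log^+\mathsf E_{\mathsf P}\,e^{x_z},\qquad X_2=\log^+\sum_\pm\mathsf E_\Pi\,e^{Y_\pm/\tau-b^{\rm in}-b^{\rm out}}.$$
Independence and $\log^+x\le x$ give $\mathbb EX_1\le2$ and $\mathbb EX_2\le2$.

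For every $\sigma$,
$$|\Psi^\flat(\sigma)-\Psi^z(\sigma)|\le\tau\big(\mathrm{KL}(\sigma\|\sigma^z)+b^{\rm out}+x_z\big).$$
In particular $b^{\rm out}+x_z\ge0$. Apply this bound at $\sigma$ and at $\sigma^z$, and use Lemma 5 for $\Psi^z$:
$$\operatorname{gap}_{\Psi^\flat}(\sigma)\ge\Psi^\flat(\sigma^z)-\Psi^\flat(\sigma)\ge(1-\tau)\,\mathrm{KL}(\sigma\|\sigma^z)-2\tau(b^{\rm out}+x_z).$$
Thus $\mathrm{KL}(\sigma\|\sigma^z)\le2\operatorname{gap}_{\Psi^\flat}(\sigma)+b^{\rm out}+x_z$. Also $\mathsf E_\rho x_z\le\mathrm{KL}(\rho_{\rm out}\|\mathsf P)+X_1$. The chain rule for relative entropy now gives
$$\mathrm{KL}(\rho\|\Pi)+\mathsf E_\rho b^{\rm out}\le8k\,G(\rho)+X_1.$$
One more change of measure yields, simultaneously for all $\rho$,
$$|\Phi(\rho)-\Phi^\flat(\rho)|\le\tau\big(8k\,G(\rho)+V_i(\rho)+X_1+X_2\big).\tag{12}$$
When $i=k$, the same argument for the pair $(u,\tilde u)$ gives a variable $X_3\ge0$ with $\mathbb EX_3\le2$ and
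$$|\Phi(\rho)-\tilde\Phi(\rho)|\le\tau\big(8k\,G(\rho)+V_k(\rho)+X_1+X_3\big).\tag{13}$$

Apply (12) at $\rho$ and at $\rho^\flat$, and combine it with (11). With $X=2X_0+X_1+X_2$, so that $\mathbb EX\le6$,
$$\operatorname{gap}(\rho)-\operatorname{gap}(\rho^\flat)\ge\tfrac12G(\rho)-\tau\big(V_i(\rho)+V_i(\rho^\flat)\big)-X.\tag{14}$$

### Step 4: Geometric decay

**Claim.** *For a stage-$j$ tree with $N$ nodes and each $i\in[k]$, there is a random variable $\xi_i\ge0$ such that*
$$V_i(\rho)\le4^j\operatorname{gap}(\rho)+\xi_i\ \text{ for all }\rho,\qquad\mathbb E\xi_i\le N\big(2^{1-i}T+12Q\big).$$

We use induction on $j$, and for each $j$ induction on $i$. If $j=1$ there are no gates. If $i=1$, take $\xi_1=T$, since $V_1\le Q\delta\beta K\le T$.

Suppose the claim holds for $i$. Insert it into (14), at both $\rho$ and $\rho^\flat$. Since $4^j\tau\le1$, the terms in $\operatorname{gap}(\rho^\flat)$ can be dropped, and
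$$G(\rho)\le4\operatorname{gap}(\rho)+4\tau\xi_i+2X.\tag{15}$$

Now let $i<k$ and $j\ge2$. A gate of index $i+1$ is either outer or lies in a subtree $\mathcal U$, which has stage less than $j$. Apply the claim to these subtrees, with errors $\xi^{\mathcal U}_{i+1}$, and then use (15):
$$V_{i+1}(\rho)\le4^{j-1}G(\rho)+\sum_{\mathcal U}\xi_{i+1}^{\mathcal U}\le4^j\operatorname{gap}(\rho)+\underbrace{4^j(\tau\xi_i+X)+\sum_{\mathcal U}\xi_{i+1}^{\mathcal U}}_{=:\ \xi_{i+1}}.$$
Because $4^j\tau N\le\frac12$, the term $4^j(\tau\xi_i+X)$ has mean at most $2^{-i}T+12Q$. The subtrees have at most $N-1$ nodes in total. This proves the claim.

### Step 5: Conclusion

Take $i=k$. Since $2^k\ge T$, we have $\mathbb E\xi_k\le13Q^2$. Insert the claim and (15) into (13). For all $\rho$,
$$|\Phi(\rho)-\tilde\Phi(\rho)|\le\tfrac12\operatorname{gap}(\rho)+\xi,\qquad\xi=\tau(2\xi_k+16kX+X_1+X_3),$$
and $\mathbb E\xi\le1$.

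Let $\tilde\rho$ maximize $\tilde\Phi$. Using this bound at $\rho^*$ and at $\tilde\rho$ gives $\operatorname{gap}(\tilde\rho)\le\frac12\operatorname{gap}(\tilde\rho)+2\xi$, so $\operatorname{gap}(\tilde\rho)\le4\xi$. Lemma 5 and (5), applied to the policy term of the root, give
$$\operatorname{gap}(\tilde\rho)\ge\frac\eta{20}\,\beta\epsilon_j\|W-\tilde W\|^2.$$
Hence $\beta\epsilon_j\,\mathbb E\|W-\tilde W\|^2\le80/\eta\le Q^2$. ∎

## Appendix E: Proof of Proposition 1

Use Bernoulli rewards with means $f_\vartheta$, and let $g(\vartheta)=\mathbb E_\vartheta N_{1,T}$, a polynomial in $\vartheta$. The score of the observed history has mean zero and variance $g(\vartheta)/(\frac14-\vartheta^2)\le16T/3$. Its covariance with $N_{1,T}$ is $g'(\vartheta)$. Hence $|g'|\le4\mathcal S_T\sqrt{T/3}$ on $[-\frac14,\frac14]$.

Put $\vartheta_0=4R/T\le\frac14$. The regret bound forces $g(\vartheta_0)\ge3T/4$ and $g(-\vartheta_0)\le T/4$. Therefore $T/2\le8\vartheta_0\mathcal S_T\sqrt{T/3}$, which gives
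$$\mathcal S_T\ge\frac{\sqrt3\,T^{3/2}}{64R}\ge\frac{T^{3/2}}{37R}.\qquad∎$$
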